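# A Coin-Tossing Proof of the PAC Bound for Intersection-Closed Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** Auer and Ortner [1] showed that the closure algorithm learns an intersection-closed concept class of VC-dimension $d$ from $O\left(\frac1\varepsilon(d\log d+\log\frac1\delta)\right)$ examples. Later work removed the factor $\log d$. We give a simpler proof of both statements, showing that $\frac2\varepsilon\left(d\log 2+\log\frac1\delta\right)$ examples suffice. The proof tosses a coin for each example to decide whether it is kept, and estimates the probability of a single event in two ways. It needs no counting, no union bound and no induction, and it relies on no earlier result. A biased coin gives the bound $\frac1\varepsilon\big(\sqrt d+\sqrt{\log(1/\delta)}\big)^2$.

## 1 Introduction

A PAC learner receives random examples labelled by an unknown concept. With probability $1-\delta$ it has to return a hypothesis of error at most $\varepsilon$. If the concept comes from a class of VC-dimension $d$, every consistent learner succeeds with $O\left(\frac1\varepsilon(d\log\frac1\varepsilon+\log\frac1\delta)\right)$ examples [3], while the general lower bound is $\Omega\left(\frac1\varepsilon(d+\log\frac1\delta)\right)$ [9]. The main theorem of Auer and Ortner [1, Theorem 3] removes the factor $\log\frac1\varepsilon$ for *intersection-closed* classes. It says that for $d\ge10$ the *closure algorithm* succeeds with

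$$m=\left\lceil\max\left\{\frac{16}{\varepsilon}\,d\log d,\ \frac6\varepsilon\log\frac7\delta\right\}\right\rceil \tag{1}$$

examples. Their proof combines a double sample, a decomposition of the positive examples into shells, and Sauer's Lemma.

The optimal order $\frac1\varepsilon(d+\log\frac1\delta)$ was reached by Darnstädt [8] by means of the disagreement coefficient, and by Hanneke [11] through an induction on the sample size. The simplest earlier proof we know is that of Bousquet, Hanneke, Moran and Zhivotovskiy [4, Theorem 15 and Remark 17], whose construction is also described in [12]. They cut the sample into $2d$ blocks and take a union bound over all unions of $d$ blocks. Sharper estimates follow from the work of Berger [2] and Calafiore [5] on scenario decisions (see Section 4).

Our contribution is the following argument. Keep each of the $m$ examples with probability $\frac12$. With probability at least $2^{-d}$ the hypothesis does not change, and is therefore correct on all discarded examples. On the other hand, the discarded examples form an independent test set, and the probability that the hypothesis has error above $\varepsilon$ and passes this test is at most $(1-\frac\varepsilon2)^m$. Hence the algorithm fails with probability at most $2^d(1-\frac\varepsilon2)^m$.

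The ingredients are classical. That $d$ examples determine the hypothesis is shown by Helmbold, Sloan and Warmuth [13]. Testing a hypothesis on the examples it does not use is the sample compression argument of Littlestone and Warmuth (see [10]). The idea of applying this test to large subsamples that contain the $d$ decisive examples comes from [4]. Resampling so that a small defining set survives is the method of Clarkson and Shor [7], and the resulting inequality is a relative of the exponential decay lemma of Chazelle and Friedman [6]. We have not seen these ideas combined as they are here.

## 2 Preliminaries

### 2.1 Intersection-Closed Concept Classes

Let $\mathcal C$ be a family of subsets of a set $X$, called *concepts*. A set $S\subseteq X$ is *shattered* if each of its subsets has the form $C\cap S$ with $C\in\mathcal C$. The *VC-dimension* $d$ of $\mathcal C$ is the maximal size of a shattered set. We assume it to be finite.

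**Definition 1** We call $\mathcal C$ *intersection-closed* if $C\cap C'\in\mathcal C$ whenever $C,C'\in\mathcal C$. If $Y$ is contained in some concept, its *closure* is
$$\operatorname{clos}(Y):=\bigcap\{C\in\mathcal C: Y\subseteq C\}.$$

Clearly $Y\subseteq\operatorname{clos}(Y)$, and $Z\subseteq Y$ implies $\operatorname{clos}(Z)\subseteq\operatorname{clos}(Y)$. We will not need the closure to be a concept. The only combinatorial fact we use is the following one from [13], whose proof we include.

**Proposition 1** *Let $\mathcal C$ be intersection-closed of VC-dimension $d$, and let $Y$ be a finite subset of a concept $C$. Then there is an $S\subseteq Y$ with $|S|\le d$ and $\operatorname{clos}(S)=\operatorname{clos}(Y)$.*

*Proof* Take a minimal $S\subseteq Y$ with $\operatorname{clos}(S)=\operatorname{clos}(Y)$. For each $x\in S$ we have $\operatorname{clos}(S\setminus\{x\})\ne\operatorname{clos}(S)$, so some concept $C_x$ contains $S\setminus\{x\}$ but not $x$. For any $T\subseteq S$, the concept $C\cap\bigcap_{x\in S\setminus T}C_x$ meets $S$ exactly in $T$. Thus $S$ is shattered, and $|S|\le d$. $\square$

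### 2.2 Learning

Fix a probability distribution $\mathcal P$ on $X$ and a target $C\in\mathcal C$. Concepts are assumed to be measurable. A *sample* consists of points $x_1,\dots,x_m$ drawn independently from $\mathcal P$, each labelled *positive* if it lies in $C$ and *negative* otherwise. A hypothesis $h\subseteq X$ is *correct* on the points outside the symmetric difference $h\triangle C$, and its *error* is $\operatorname{er}(h):=\mathcal P(h\triangle C)$. Throughout, $\varepsilon,\delta\in(0,1)$ and logarithms are natural.

**Definition 2** An algorithm *PAC learns* $\mathcal C$ from $m=m(\varepsilon,\delta)$ examples if, for every $\mathcal P$ and every target $C\in\mathcal C$, its output $h$ on a sample of size $m$ satisfies $P(\operatorname{er}(h)>\varepsilon)<\delta$.

## 3 The PAC Bound

**Theorem 1** *The closure algorithm PAC learns every well-behaved¹ intersection-closed class of VC-dimension $d$ from any number*
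$$m\ \ge\ \frac2\varepsilon\left(d\log2+\log\frac1\delta\right)$$
*of examples.*

> ¹ All we require is that, for each target and each $k\ge0$, the tuples $(x_1,\dots,x_k,x)$ for which the hypothesis computed from $x_1,\dots,x_k$ errs on $x$ form a measurable set. By Fubini's theorem all events below are then measurable. This asks no more than [1, footnote 2], where the $2k$-tuples whose first half gives a hypothesis with at least $\lceil\varepsilon k/2\rceil$ errors on the second half form a measurable set. For $k\ge1$ our set is the preimage of theirs under $(x_1,\dots,x_k,x)\mapsto(x_1,\dots,x_k,x,\dots,x)$. The case $k=0$ follows, as $\operatorname{clos}(\emptyset)$ is either empty or the closure of any one of its points.

### 3.1 The Closure Algorithm

The closure algorithm outputs $h:=\operatorname{clos}(Y)$, where $Y:=C\cap\{x_1,\dots,x_m\}$ is the set of positive examples. Since $Y\subseteq h\subseteq C$, this hypothesis is correct on the whole sample. For $I\subseteq\{1,\dots,m\}$ we write
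$$h_I:=\operatorname{clos}\big(C\cap\{x_i:i\in I\}\big)$$
for the output on the subsample indexed by $I$.

### 3.2 Proof of Theorem 1

**Lemma 1** *For a class as in Theorem 1, every $m\ge1$ and every $q\in(0,1)$,*
$$P(\operatorname{er}(h)>\varepsilon)\ \le\ q^{-d}\,\big(1-(1-q)\varepsilon\big)^m .$$

*Proof* Put each index $1,\dots,m$ into a set $I$ with probability $q$, independently of the other indices and of the sample. Consider the event
$$B:\qquad \operatorname{er}(h_I)>\varepsilon,\ \text{ and } h_I \text{ is correct on } x_j \text{ for all } j\notin I .$$

First fix the sample, and suppose that $\operatorname{er}(h)>\varepsilon$. Take $S\subseteq Y$ as in Proposition 1, and choose one index for each of its points. With probability at least $q^d$ all these indices lie in $I$. In that case $h=\operatorname{clos}(S)\subseteq h_I\subseteq h$, so $h_I=h$ and $B$ occurs. Averaging over the sample gives
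$$P(B)\ \ge\ q^d\,P(\operatorname{er}(h)>\varepsilon). \tag{2}$$

Now fix instead $I$ and the examples $x_i$ with $i\in I$. This determines $h_I$, while the other examples are still independent with distribution $\mathcal P$. If $\operatorname{er}(h_I)\le\varepsilon$, then $B$ does not occur. Otherwise it occurs with probability at most $(1-\varepsilon)^{m-|I|}$. Averaging, and using the independence of the $m$ coins, we get
$$P(B)\ \le\ E\big[(1-\varepsilon)^{m-|I|}\big]=\big(q+(1-q)(1-\varepsilon)\big)^m=\big(1-(1-q)\varepsilon\big)^m. \tag{3}$$
Comparing (2) and (3) proves the lemma. $\square$

*Proof of Theorem 1* With $q=\frac12$, Lemma 1 gives
$$P(\operatorname{er}(h)>\varepsilon)\le2^d\left(1-\tfrac\varepsilon2\right)^m<2^de^{-\varepsilon m/2}\le\delta. \qquad\square$$

*Remark 1* Theorem 1 contains the main theorem of [1], with the same algorithm and the stated constants. Indeed, already for $d\ge2$,
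$$\frac2\varepsilon\left(d\log2+\log\frac1\delta\right)\le\max\left\{\frac4\varepsilon\,d\log d,\ \frac4\varepsilon\log\frac1\delta\right\},$$
which is smaller than (1). As $2<e$, it also gives the bound $\left\lceil\frac e\varepsilon(d+\log\frac1\delta)\right\rceil$ of [1, Theorem 4], without the assumption of homogeneous spans made there.

## 4 A Bound from a Biased Coin

When one of $d$ and $\log\frac1\delta$ is much larger than the other, a different choice of $q$ brings the leading constant down to $1$.

**Theorem 2** *For $d\ge1$, the conclusion of Theorem 1 also holds for any*
$$m\ \ge\ \frac1\varepsilon\left(\sqrt d+\sqrt{\log\tfrac1\delta}\right)^2 .$$

*Proof* Define $t>0$ by $dt^2=\log\frac1\delta$, so that the assumption reads $\varepsilon m\ge d(1+t)^2$. With $q=\frac1{1+t}$, Lemma 1 gives
$$P(\operatorname{er}(h)>\varepsilon)\le(1+t)^d\left(1-\frac{\varepsilon t}{1+t}\right)^m<\exp\big(dt-dt(1+t)\big)=\delta. \qquad\square$$

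*Remark 2* Let $Z$ be binomial with parameters $m$ and $\varepsilon$. The right-hand side of Lemma 1 equals $E[q^{Z-d}]$, which is Chernoff's bound for $P(Z\le d)$. More precise estimates are known. For $m>d$, Berger [2, Theorem 2] obtains
$$\min_{d\le k\le m}\binom md\binom kd^{-1}(1-\varepsilon)^{m-k}$$
by reducing to unique compression sets and then using symmetry and a union bound. Calafiore [5, Theorem 1] obtains $P(Z\le d)$ itself, as the limit of a bound for finite populations. Both work with classes of decision rules that include the closure algorithm. We therefore claim no improvement on the best known numerical bounds.

## 5 Final Remarks

The proof in [4] and ours start from the same two facts: Proposition 1, and the independence of a hypothesis from the examples it has not seen. To connect them, [4] constructs a family of subsamples that covers *every* set of $d$ indices. One then has to bound the size of the family, bound the number of examples each member omits when $2d$ does not divide $m$, and take a union bound. The result is a sample size of $2d+\frac2\varepsilon(d\log4+\log\frac1\delta)$. Inequality (2) replaces all these steps, because one random subsample that covers the *actual* $d$ indices with probability at least $2^{-d}$ is enough. This also removes the term $2d$ and halves the coefficient of $d$.

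Lemma 1 uses only that the hypothesis is correct on the sample, and that it is reproduced on every subsample containing a certain set of at most $d$ examples. The same proof thus applies to every consistent stable compression scheme of size $d$ in the sense of [4].
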